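# Newton's method may converge to feasible points that are not approximately stationary

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a problem with three variables, a linear objective and one polynomial equality constraint, on which the Newton–Lagrange method converges linearly, from an open set of primal-dual starting points, to feasible points that violate the Approximate KKT condition. With inequality constraints, the same construction makes full-step, exact-Hessian sequential quadratic programming (SQP) converge to non-optimal points of a $C^\infty$ convex program with no Slater point. We prove that this cannot happen in a convex program whose constraints are real analytic on the whole space. We also show that the cone-continuity constraint qualification does not force limits of SQP to be KKT points.

**Keywords** Newton–Lagrange method · Sequential optimality conditions · Convex programming · Constraint qualifications

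**Mathematics Subject Classification** 90C25 · 90C30 · 90C46 · 90C55

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^2$. For the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0,\tag{1}$$

the Newton–Lagrange method sets $x^{k+1}=x^k+d^k$, where $d^k$ and $\lambda^{k+1}$ solve

$$\nabla f(x^k)+H_kd^k+\nabla h(x^k)\lambda^{k+1}=0,\qquad h(x^k)+\nabla h(x^k)^Td^k=0,\tag{2}$$

and $H_k=\nabla^2f(x^k)+\sum_i\lambda_i^k\nabla^2h_i(x^k)$. If $\{x^k\}$ converges, its limit is feasible.

A feasible point $x^*$ is an Approximate KKT (AKKT) point if $\nabla f(z^j)+\nabla h(z^j)\nu^j\to0$ for some $z^j\to x^*$ and some $\nu^j\in\mathbb R^m$. Every local minimizer is an AKKT point, with or without a constraint qualification [1].

Newton's method need not produce such sequences. Andreani, Martínez, Santos and Svaiter [4] showed that its primal-dual iterates may fail to annihilate the gradient of the Lagrangian. Andreani, Martínez and Santos [3] showed that its primal iterates may fail to do so for every choice of multipliers. The limits in these examples are minimizers, so the method finds the right point and only the certificate is missing. One could therefore hope to stop safely when the primal iterates settle down.

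This leads to a question that, to our knowledge, has not been considered. *Is the limit of a convergent Newton–Lagrange sequence always an AKKT point, certified perhaps by some other sequence?* By (2), the answer would be affirmative if the matrices $H_k$ were bounded.

Convergence to non-stationary points is known for Newton iterations with line searches [5,6,7] and for interior-point methods, which may stall at infeasible points [10]. The choice of step length plays a central role in those examples. Here all steps are full and the limit is feasible.

In Sect. 2 we answer the question negatively. A particular case is

$$\text{Minimize } x_2-x_1\quad\text{subject to}\quad x_1^{10}+(x_2^2+x_3^2-1)^4=0.\tag{3}$$

The feasible set is a circle. No point of it other than the minimizer and the maximizer is an AKKT point. Yet *each* of these other points is the limit of a Newton sequence, and a nonempty open set of primal-dual starting points leads to such limits.

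In Sect. 3 we study SQP with exact Hessians and full steps. Limits of SQP solve convex programs with real analytic constraints, but need not solve those with $C^\infty$ constraints. Limits are KKT points under the constant positive linear dependence condition, provided that the subproblem multipliers are supported on independent gradients. They need not be under the weaker cone-continuity property of [2].

Throughout, $\|\cdot\|$ is the Euclidean norm. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between two positive constants.

## 2 A family of examples

Let $n\ge3$, write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, and put $w=\|y\|^2-1$. We consider (1) with an arbitrary $f\in C^2$ and the single constraint $h(x)=\chi(t,w)$, where $\chi$ is one of the $C^\infty$ functions

$$\chi(t,w)=t^{10}+w^4,\tag{4}$$

$$\chi(t,w)=t^{12}+t^{10}w+w^5,\tag{5}$$

$$\chi(t,w)=\int_0^{|t|}e^{-1/s}\,ds+\int_0^{\max\{w,0\}}\exp(-s^{-1/4})\,ds.\tag{6}$$

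The first gives (3), and the other two are needed in Sect. 3. Subscripts on $\chi$ and $f$ denote partial derivatives.

In all three cases the sphere $\Sigma=\{(0,y):\|y\|=1\}$ is feasible. For $y\neq0$, let $\Pi_y$ be the orthogonal projection onto $y^\perp$, and define

$$\gamma(x)=\tfrac14\|\Pi_y\nabla_yf(x)\|^2,\qquad S=\{x\in\Sigma:\ f_t(x)\ne0,\ \gamma(x)>0\}.$$

Since $\nabla_yh=2\chi_wy$, we have

$$\|\nabla f(x)+\nu\nabla h(x)\|\ge2\sqrt{\gamma(x)}\quad\text{for all }\nu\in\mathbb R.\tag{7}$$

By continuity of $\gamma$, *no point of $S$ is an AKKT point*.

We will show that these points are nevertheless limits of Newton's method. The mechanism is as follows. The variable $t$ makes the multiplier grow geometrically. A step $d_y$ tangent to the sphere adds $\|d_y\|^2$ to $w$, which prevents $\chi_w$ from decreasing fast enough to compensate. The tangential curvature $2\lambda\chi_w$ then blows up, and the tangential steps become summable.

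The construction was suggested by the unbounded KKT residuals observed numerically in [3, Sect. 3]. The device of rescaling the iteration to a map of the plane also comes from [3].

For (4) and (5), let $(N,q)=(10,4)$ and $(12,5)$, respectively, and set

$$A(t)=Nt^{N-1},\quad B(w)=qw^{q-1},\quad\alpha=1-\frac1N,\quad\Gamma=\alpha^{1-N},\quad G(s)=\Big(1+\frac{s}{q-1}\Big)^{2q-1}.$$

For (6), set

$$A(t)=e^{-1/t},\quad B(w)=\exp(-w^{-1/4}),\quad\alpha=1,\quad\Gamma=e,\quad G(s)=e^{2s}.$$

In all cases $2<\Gamma\le e$. For $t,w>0$ define

$$a=A/A',\qquad b=B/B',\qquad C=B^2b.$$

Thus $a=t/(N-1)$ and $b=w/(q-1)$ for the polynomials, while $a=t^2$ and $b=4w^{5/4}$ for (6). The functions $A$ and $C$ are increasing and tend to zero at $0^+$.

If $t,w\to0^+$, $\tau\to-\alpha$ and $s\to\bar s>-3$, then $t+a\tau$ and $w+bs$ are eventually positive, and

$$\frac{A(t)}{A(t+a\tau)}\to\Gamma,\qquad\frac{C(w+bs)}{C(w)}\to G(\bar s).\tag{8}$$

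For the polynomials this follows by substitution. For (6), use $(t+a\tau)^{-1}-t^{-1}\to1$ and $w^{-1/4}-(w+bs)^{-1/4}\to\bar s$.

**Lemma 1** *Let $t,w\to0^+$ with $C(w)\asymp A(t)^2$. Then $w=o(t^2)$, $b=o(a^2)$, $bB=o(aA)$, and*

$$\chi\sim\alpha aA,\quad\chi_t\sim A,\quad\chi_{tt}\sim\frac Aa,\quad\chi_w\sim B,\quad\chi_{ww}\sim\frac Bb,\quad\chi_{tw}=o\Big(\frac Ba\Big).\tag{9}$$

*Proof* The hypothesis gives $w\asymp t^{18/7}$ for (4) and $w\asymp t^{22/9}$ for (5). For (6), taking logarithms gives $w\sim t^4$, so that $b\sim4t^5$. In each case $w=o(t^2)$ and $b=o(a^2)$. Consequently,

$$\frac{bB}{aA}=\frac{\sqrt b}{a}\cdot\frac{\sqrt C}{A}\to0.$$

For (4) and (6) we have $\chi=\int_0^tA+\int_0^wB$, so the last five relations in (9) are immediate. Also $\int_0^tA\sim\alpha aA$ and $\int_0^wB\asymp bB$, by L'Hôpital's rule in the case of (6). This proves the first relation.

In (5) there is the additional term $t^{10}w$. Its relative contribution to $\chi$, $\chi_t$ and $\chi_{tt}$ is $O(w/t^2)$. It adds $t^{10}$ to $\chi_w$ and gives $\chi_{tw}=10t^9$. Since $B\asymp t^{88/9}$, these quantities are $o(B)$ and $o(B/a)$, respectively. □

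For a pair $(x,\lambda)$ with $t,w,\lambda>0$, we introduce the variables

$$\ell=\frac{-f_t(x)}{\lambda A(t)},\qquad p=\frac{\gamma(x)}{\lambda^2C(w)}.\tag{10}$$

A sequence of such pairs is called *admissible* if $x\to x^*\in S$ with $f_t(x^*)<0$, and $(\ell,p)\to(\bar\ell,\bar p)\in(0,3-\alpha)\times(0,\infty)$. It need not be generated by the method, and we omit its index.

We denote by $d=(d_t,d_y)$ the Newton step at $(x,\lambda)$, put $d_w=2y^Td_y$, and mark the values after the step with $+$. Finally, define

$$\Phi(\ell,p)=\Big(\frac{\Gamma\ell}{\rho},\ \frac{p}{\rho^2G(p-\rho)}\Big),\qquad\text{where }\rho=\ell+\alpha.\tag{11}$$

**Lemma 2** *Along an admissible sequence, eventually $h>0$, $\nabla h\ne0$, the matrix $\nabla^2f+\lambda\nabla^2h$ is positive definite, and $t^+,w^+>0$. Moreover,*

$$\frac{d_t}{a}\to-\alpha,\quad\|d_y\|=o(a),\quad d_w=O(b),\quad\frac{\lambda^+}{\lambda}\to\bar\ell+\alpha,\quad(\ell^+,p^+)\to\Phi(\bar\ell,\bar p).$$

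*Proof* Put $\mu=\lambda B$. By (10), $\lambda A\asymp1$ and $\mu^2b=\gamma/p\asymp1$. Hence Lemma 1 applies, $\mu\to\infty$, and $\mu b\to0$. In particular, $h$ and $\chi_t$ are eventually positive.

For $v=(v_t,v_y)\in\mathbb R^n$ and $v_w=2y^Tv_y$,

$$v^T\nabla^2h\,v=\chi_{tt}v_t^2+2\chi_{tw}v_tv_w+\chi_{ww}v_w^2+2\chi_w\|v_y\|^2.$$

Lemma 1 gives $\chi_{tw}^2=o(\chi_{tt}\chi_{ww})$, so this form is eventually at least $\frac12\chi_{tt}v_t^2+2\chi_w\|v_y\|^2$. Both $\lambda\chi_{tt}\asymp1/a$ and $\lambda\chi_w\sim\mu$ tend to infinity. Therefore $\nabla^2f+\lambda\nabla^2h$ is eventually positive definite, and (2) has a unique solution.

Write

$$d_t=a\tau,\quad d_y=\eta/\mu,\quad d_w=b\sigma,\quad\lambda^+=\rho\lambda,\quad M=\lambda(\chi_{tw}d_t+\chi_{ww}d_w)+\lambda^+\chi_w.$$

The equations (2), followed by the definitions of $M$ and $d_w$, form a square linear system in $(\tau,\eta,\sigma,\rho,M)$:

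$$\begin{aligned}
\frac{a\chi_{tt}}A\tau+\frac{b\chi_{tw}}A\sigma+\frac{\chi_t}A\rho+\frac{(\nabla^2f\,d)_t}{\lambda A}&=\ell,\\
2\frac{\chi_w}B\eta+2My+(\nabla^2f\,d)_y&=-\nabla_yf,\\
\frac{\chi_t}A\tau+\frac{b\chi_w}{aA}\sigma&=-\frac{\chi}{aA},\\
\frac{a\chi_{tw}}B\tau+\frac{b\chi_{ww}}B\sigma+\frac{\chi_w}B\rho-\frac M\mu&=0,\\
2y^T\eta-\mu b\sigma&=0.
\end{aligned}\tag{12}$$

Since $d=(a\tau,\eta/\mu)$, the coefficients that involve $\nabla^2f$ tend to zero. By Lemma 1, the matrix and the right-hand side of (12) converge to those of

$$\tau+\rho=\bar\ell,\quad2\eta+2My^*=-\nabla_yf(x^*),\quad\tau=-\alpha,\quad\sigma+\rho=0,\quad2(y^*)^T\eta=0.$$

This system is nonsingular, so the solutions converge too:

$$\tau\to-\alpha,\quad\rho\to\bar\rho:=\bar\ell+\alpha,\quad\sigma\to-\bar\rho,\quad\eta\to-\tfrac12\Pi_{y^*}\nabla_yf(x^*).$$

It follows that $\|d_y\|^2/b=p\|\eta\|^2/\gamma\to\bar p$. Thus $\|d_y\|=o(a)$ and $x^+\to x^*$. The identity $w^+=w+d_w+\|d_y\|^2$ gives

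$$(w^+-w)/b\to\bar p-\bar\rho>-3.$$

The positivity of $t^+$ and $w^+$, and the limit of $(\ell^+,p^+)$, now follow from (8) and (10). □

We do not need the orbits of $\Phi$ to converge. It is enough that they can be trapped.

**Lemma 3** *There exist $p_2>p_1>0$ such that $\Phi$ maps the rectangle $\mathcal R=[2-\alpha,\,2.9-\alpha]\times[p_1,p_2]$ into its interior.*

*Proof* On $\mathcal R$ we have $\rho\in[2,2.9]$. The function $\ell\mapsto\Gamma\ell/(\ell+\alpha)$ is increasing. Since $2<\Gamma<2.9$, it moves both endpoints of the first interval strictly inwards.

The second component of $\Phi$ is $p\,g(\rho,p)$, where $g=1/(\rho^2G(p-\rho))$ is positive and continuous on $[2,2.9]\times[0,\infty)$. From $G(-\rho)\le e^{-2\rho}$ we get $g(\rho,0)>1$. Hence there is $p_0>0$ such that $g>1$ whenever $p\le p_0$.

As $p\to\infty$, $pg\to0$ uniformly in $\rho$, so we can choose $p_2>\max\{p_0,\sup pg\}$. Then choose $p_1\in(0,p_0)$ smaller than the minimum of $pg$ on $[2,2.9]\times[p_0,p_2]$. With these choices, $p_1<pg<p_2$ for all $p\in[p_1,p_2]$. □

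**Theorem 1** *Let $f\in C^2$, let $h$ be given by (4), (5) or (6), and let $U$ be a neighborhood of a point $\bar x\in S$. There is a nonempty open set $\Omega\subset U\times(0,\infty)$ such that, for every $(x^0,\lambda^0)\in\Omega$, the iteration (2) is well defined and has the following properties.*

*(a) For all $k$, $\lambda^k>0$, $h(x^k)>0$, $\nabla h(x^k)\neq0$, and $H_k$ is positive definite.*

*(b) $\lambda^k\to\infty$, and $x^k$ converges to a point $x^*\in S$. In particular, $x^*$ is not an AKKT point.*

*(c) For (4) and (5), $\|x^{k+1}-x^*\|/\|x^k-x^*\|$ tends to $9/10$ and $11/12$, respectively.*

*Moreover, $x^*=\bar x$ for some starting point in $\Omega$.*

*Proof* Since $h$ is even in $t$, a reflection allows us to assume $f_t(\bar x)<0$. Take $r\in(0,1)$ so small that the set $\{|t|+\|y-\bar y\|\le r\}$ lies in $U$, and $f_t<0<\gamma$ on it. Define the open set

$$\Omega=\{(x,\lambda):\ t,w,\lambda>0,\ \ t+\|y-\bar y\|<r,\ \ (\ell,p)\in\operatorname{int}\mathcal R\}.$$

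If $r$ is small enough, every point of $\Omega$ has the properties listed in (a) and satisfies

$$t^+>0,\quad w^+>0,\quad\|d_y\|\le t-t^+,\quad\lambda^+\ge\tfrac32\lambda,\quad(\ell^+,p^+)\in\operatorname{int}\mathcal R.\tag{13}$$

Otherwise, letting $r\to0$ and using the compactness of $\mathcal R$, we would obtain an admissible sequence of counterexamples, contrary to Lemmas 2 and 3.

By (13), $t^++\|y^+-\bar y\|\le t+\|y-\bar y\|$. So $\Omega$ is invariant under the iteration, which proves (a).

Next, $\lambda^k\ge(3/2)^k\lambda^0$, while $\lambda A(t)$ and $\lambda^2C(w)$ are bounded on $\Omega$. Hence $t^k$ and $w^k$ tend to zero, locally uniformly in the starting point. Summing the third inequality in (13) gives

$$\|y^j-y^k\|\le t^k\quad\text{for }j\ge k.\tag{14}$$

Thus $x^k\to x^*=(0,y^*)$, with $\|y^*\|=1$ and $\|y^*-\bar y\|\le r$. This proves (b). The convergence is locally uniform, so $y^*$ depends continuously on $(x^0,\lambda^0)$.

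Every subsequence of the iterates has an admissible subsequence. For (4) and (5), Lemma 2 therefore gives $t^{k+1}/t^k\to\alpha$ and $\|y^{k+1}-y^k\|=o(t^k-t^{k+1})$. By summation $\|y^k-y^*\|=o(t^k)$, and (c) follows.

It remains to find a point of $\Omega$ that leads to $\bar x$. Fix $(\hat\ell,\hat p)\in\operatorname{int}\mathcal R$. For large $\lambda$, define $t,w>0$ by

$$\lambda A(t)\hat\ell=-f_t(\bar x),\qquad\lambda^2C(w)\hat p=\gamma(\bar x).$$

Both tend to zero as $\lambda\to\infty$. For $u$ in the ball $D=\{u\in\bar y^\perp:\|u\|\le\delta\}$, put

$$v(u)=u+\sqrt{1-\|u\|^2}\,\bar y,\qquad x(u)=\big(t,\sqrt{1+w}\;v(u)\big).$$

By continuity of $f_t$ and $\gamma$, we may choose $\delta>0$ small and then $\lambda$ large so that $t+w\le\delta$ and $(x(u),\lambda)\in\Omega$ for all $u\in D$.

Let $(0,Y(u))$ be the limit obtained from this starting point. By (14), $\|Y(u)-v(u)\|\le t+w\le\delta$. Hence the continuous map

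$$u\mapsto\Pi_{\bar y}\big(v(u)-Y(u)\big)=u-\Pi_{\bar y}Y(u)$$

sends $D$ into itself. By Brouwer's theorem it has a fixed point, at which $Y(u)=\pm\bar y$. Since $\|Y(u)-\bar y\|\le r<1$, we conclude that $Y(u)=\bar y$. □

*Remark 1* Along these sequences, $\|d^k\|$, $|h(x^k)|$ and the scaled residual $\|\nabla f(x^k)+\lambda^k\nabla h(x^k)\|/\lambda^k$ all tend to zero, the last because $\nabla h=0$ on $\Sigma$. Stopping on small steps or on a scaled residual would overcome the difficulty found in [3]. Here both rules accept a non-stationary limit, whereas the unscaled test with a small tolerance correctly rejects it, by (7).

*Remark 2* The usual merit function eventually accepts the full steps. By Lemma 2,

$$1/\ell^{k+1}=1/\Gamma+\kappa/\ell^k+o(1),\qquad\text{where }\kappa=\alpha/\Gamma\le1/e.$$

Hence $\ell^k\to\Gamma-\alpha$ and $\lambda^{k+1}/\lambda^k\to\Gamma$. Lemmas 1 and 2, together with (8), then give

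$$h(x^{k+1})\sim\kappa h(x^k),\qquad f(x^{k+1})-f(x^k)\sim\nabla f(x^k)^Td^k\sim(1-\kappa)\lambda^{k+1}h(x^k).$$

For large $k$ and any penalty parameter $\pi\ge2\lambda^{k+1}$, the full step therefore reduces $f+\pi|h|$ by at least $0.3\,\pi h(x^k)$. The directional derivative of this function along $d^k$ lies in $(-\pi h(x^k),0)$. So the Armijo condition holds with any constant in $(0,0.3]$.

## 3 Inequality constraints and convex problems

We now turn to

$$\text{Minimize } f(x)\quad\text{subject to}\quad h_i(x)=0\ (i\in\mathcal E),\quad h_i(x)\le0\ (i\in\mathcal I),\tag{15}$$

with $C^2$ data. In the definition of AKKT, the multipliers of the inequalities must now be nonnegative, and zero for constraints that are inactive at $x^*$.

By an *SQP sequence* we mean one in which $x^{k+1}=x^k+d^k$ and $(d^k,\lambda^{k+1})$ is a KKT pair of

$$\begin{aligned}\text{Minimize }\ &\nabla f(x^k)^Td+\tfrac12d^TH_kd\\ \text{subject to }\ &h_i(x^k)+\nabla h_i(x^k)^Td=0\quad(i\in\mathcal E),\\&h_i(x^k)+\nabla h_i(x^k)^Td\le0\quad(i\in\mathcal I).\end{aligned}\tag{16}$$

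The first equation in (2) remains valid. If $x^k\to x^*$, then $d^k\to0$ and $x^*$ is feasible. Moreover, if $h_i(x^*)<0$, then $\lambda_i^k=0$ for all large $k$.

Consider first

$$\text{Minimize } y_1-t\quad\text{subject to}\quad\chi(t,\|y\|^2-1)\le0,\qquad\chi\text{ given by (6)}.\tag{17}$$

**Theorem 2** *Problem (17) is a convex program with $C^\infty$ data, a compact feasible set, and the unique solution $(0,-e_1)$. From a nonempty open set of primal-dual starting points, SQP converges to feasible points that are neither optimal nor AKKT. All the subproblems encountered are strictly convex and have unique KKT pairs. Every point $(0,y)$ with $\|y\|=1$ and $y\neq\pm e_1$ is the limit of such a sequence.*

*Proof* The first integral in (6) has an increasing derivative in $t$. The second is a convex nondecreasing function of $w$, and $w$ is convex in $y$. Hence the constraint is convex. The feasible set is $\{0\}\times\{\|y\|\le1\}$, and $S=\Sigma\setminus\{(0,\pm e_1)\}$.

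By Theorem 1(a), the Newton steps issued from $\Omega$ have $\lambda^{k+1}>0$, so they are KKT pairs of (16). They are the only ones, because $H_k$ is positive definite and $\nabla h(x^k)\ne0$. Thus SQP coincides with (2), and Theorem 1 applies. □

The constraint in (17) is not analytic. The next result shows that this is unavoidable. Its proof uses the faithful convexity of analytic convex functions, a property exploited by Rockafellar in duality theory [9].

**Theorem 3** *In (15), let $f$ be convex, let $h_i$ be affine for $i\in\mathcal E$, and let $h_i$ be convex and real analytic on $\mathbb R^n$ for $i\in\mathcal I$. If an SQP sequence satisfies $x^k\to x^*$, then $x^*$ is a global minimizer, whether or not Lagrange multipliers exist.*

*Proof* Let $F$ be the feasible set, let $z\in F$, and put $v=z-x^*$.

Suppose that $h_i$ vanishes on $F$. Then it vanishes on the segment $[x^*,z]$ and, by analyticity, on $x^*+\mathbb Rv$. For $x\in\mathbb R^n$, $s\in\mathbb R$ and $\theta\in(0,1)$, convexity gives

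$$h_i\big((1-\theta)x+\theta x^*+sv\big)\le(1-\theta)h_i(x)+\theta h_i(x^*+sv/\theta)=(1-\theta)h_i(x).$$

Letting $\theta\to0$, we get $h_i(x+sv)\le h_i(x)$ for all $x$ and $s$, so equality holds. Therefore $\nabla h_i(x)^Tv=0$ and $\nabla^2h_i(x)v=0$ for every $x$.

Let $J\subset\mathcal I$ consist of the constraints that are active at $x^*$ but do not vanish identically on $F$. Put $s_k=\sum_{i\in J}\lambda_i^k$. When the first equation in (2) is multiplied by $v^T$, the constraints outside $J$ drop out for large $k$. Since $d^k\to0$, we obtain

$$\nabla f(x^k)^Tv+\sum_{i\in J}\lambda_i^{k+1}\nabla h_i(x^k)^Tv=o(1)\,(1+s_k).\tag{18}$$

If $J\neq\emptyset$, averaging suitable feasible points gives $z\in F$ with $h_i(z)<0$ for all $i\in J$. For this $z$ we have $\nabla h_i(x^*)^Tv\le h_i(z)<0$. So (18) yields $s_{k+1}\le c+s_k/2$ for some constant $c$ and all large $k$. Thus $\{s_k\}$ is bounded.

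Take a subsequence along which $\lambda_i^{k+1}\to\lambda_i^*\ge0$ for $i\in J$. For arbitrary $z\in F$, convexity and (18) give

$$f(z)-f(x^*)\ge\nabla f(x^*)^Tv=-\sum_{i\in J}\lambda_i^*\nabla h_i(x^*)^Tv\ge-\sum_{i\in J}\lambda_i^*h_i(z)\ge0.\qquad\square$$

Without convexity, one may ask which constraint qualifications make limits of SQP satisfy KKT. We recall two. Let $x^*$ be feasible, let $J^*=\{i:h_i(x^*)=0\}$, and put

$$K(x)=\Big\{\sum_{i\in J^*}\nu_i\nabla h_i(x):\ \nu_i\ge0\text{ for }i\in J^*\cap\mathcal I\Big\}.$$

The *cone-continuity property* (CCP) holds at $x^*$ if $z^j\to x^*$, $v^j\in K(z^j)$ and $v^j\to v$ imply $v\in K(x^*)$. It holds if and only if AKKT implies KKT at $x^*$ for every smooth objective [2]. It therefore suffices for any algorithm whose limits are AKKT points.

The stronger *constant positive linear dependence* condition (CPLD) [8] requires the following. If $J\subset J^*$ and $\sum_{i\in J}\nu_i\nabla h_i(x^*)=0$, with $\nu\ne0$ and $\nu_i\ge0$ on $J\cap\mathcal I$, then $\{\nabla h_i(x)\}_{i\in J}$ is linearly dependent for all $x$ near $x^*$. The usual normalization argument for CPLD extends to exact Hessians.

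**Proposition 1** *Suppose that an SQP sequence satisfies $x^k\to x^*$, that CPLD holds at $x^*$, and that the gradients $\{\nabla h_i(x^k):\lambda_i^{k+1}\ne0\}$ are linearly independent for each $k$. Then $\{\lambda^k\}$ is bounded and $x^*$ is a KKT point.*

*Proof* If $\{\lambda^k\}$ is unbounded, there is a subsequence along which $\|\lambda^{k+1}\|\ge\|\lambda^k\|$, $\|\lambda^{k+1}\|\to\infty$, the support $J\subset J^*$ of $\lambda^{k+1}$ is constant, and $\lambda^{k+1}/\|\lambda^{k+1}\|\to\nu$. Along it, $H_kd^k/\|\lambda^{k+1}\|\to0$, so (2) gives $\sum_{i\in J}\nu_i\nabla h_i(x^*)=0$. By CPLD, this contradicts the independence assumption.

Hence $\{\lambda^k\}$ is bounded, $H_kd^k\to0$, and a subsequential limit in (2) gives the KKT conditions. □

CPLD cannot be replaced by CCP in this statement. With $w=\|y\|^2-1$ as before, consider

$$\text{Minimize } y_1-t\quad\text{subject to}\quad h_1=t^{12}+t^{10}w+w^5\le0,\quad h_2=w-t^2\le0.\tag{19}$$

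**Theorem 4** *CCP holds at every feasible point of (19). Nevertheless, for $(x^0,\lambda_1^0)$ in a nonempty open set and $\lambda_2^0=0$, SQP converges Q-linearly to a feasible point that is not a KKT point. All the subproblems encountered are strictly convex, have unique KKT pairs, and satisfy the independence assumption of Proposition 1.*

*Proof* The inequality $h_1\le0$ implies $w\le0$. Hence the only feasible points at which $h_2$ is active are those of $\Sigma$.

Suppose that $h_1(x^*)=0$ and $x^*\notin\Sigma$. With $\chi$ as in (5), we have $\chi_w=t^{10}+5w^4>0$ at $x^*$. So $\nabla h_1(x^*)\neq0$ if $y\ne0$. If $y=0$, then $t^{12}-t^{10}=1$, whence $t^2>1$ and $\chi_t=2t^9(6t^2-5)\ne0$. Outside $\Sigma$, the active gradients are therefore linearly independent, and CCP holds.

Now let $x^*\in\Sigma$, so that $K(x^*)$ is the ray generated by $\nabla h_2(x^*)=(0,2y^*)$. Since $|t|\le\chi_w^{1/10}$ and $|w|\le\chi_w^{1/4}$,

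$$|\chi_t|\le12|t|^{11}+10|t|^9|w|\le12\chi_w^{11/10}+10\chi_w^{23/20}.$$

Thus $\nabla h_1=(\chi_t,2\chi_wy)$ and $\nabla h_2=(-2t,2y)$ are both nonnegative multiples of vectors $(\varepsilon,2y)$, where $\varepsilon\to0$ as $x\to x^*$. The same holds, uniformly, for all elements of $K(x)$. This proves CCP at $x^*$.

Finally, apply Theorem 1 to $h_1$. Along an admissible sequence, Lemmas 1 and 2 give $w+d_w=o(t^2)$ and $d_t/t\to-1/12$. Therefore

$$h_2+\nabla h_2^Td=w+d_w-t^2-2td_t=-\big(\tfrac56+o(1)\big)t^2.$$

Reducing $r$ in the proof of Theorem 1, we make this quantity negative throughout $\Omega$. By induction, the Newton step for $h_1=0$, with $\lambda_2^{k+1}=0$, is the unique KKT pair of the strictly convex subproblem (16). Its multiplier is supported on the nonzero gradient $\nabla h_1(x^k)$.

The iterates thus converge Q-linearly to a point of $S$. There $f_t=-1$, while both constraint gradients have zero $t$-component, so the KKT conditions fail. □

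## 4 Conclusions

The failure of the AKKT test along a convergent Newton–Lagrange sequence has two possible causes. The limit may be a minimizer that the method cannot certify, as in [3]. It may also be a point around which the KKT residual is bounded away from zero for all multipliers. Short steps, vanishing infeasibility, positive definite Hessians and a small scaled residual do not exclude the second case.

For full-step SQP with exact Hessians, convexity excludes it when the constraints are real analytic on the whole space, but not when they are merely $C^\infty$. For multipliers supported on independent gradients, CPLD excludes it and CCP does not. With bounded matrices in place of the exact Hessians, the limit of every convergent sequence would be an AKKT point.

The counterexamples are local. They start near the limit, with a large multiplier, and we have not estimated the size of their basins. We also leave open whether convergence to non-AKKT points can occur when all the constraints are quadratic.
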